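# From Büchi Automata to PPLDL+: Determinization by Linearly Many Subset Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

The logics LTLf+ and PPLTL+, and their ω-regular variants such as PPLDL+, avoid Büchi determinization by building infinite-trace specifications from finite-trace formulas. We show that finite-trace techniques can also carry out Büchi determinization, and we measure the cost. Every nondeterministic Büchi automaton with $n$ states translates in polynomial time into a PPLDL+ formula of nesting depth $O(n)$, provided that repeated subformulas are shared. The translation rests on a new singly exponential determinization by $n$ ordinary subset constructions, each on an NFA with $O(n^2)$ states that observes only the input and the earlier constructions. Linear depth is necessary for polynomial size. For a family of automata over four letters, any such cascade with $d\le n/10$ layers needs an NFA with $d^{\Omega(n/d)}$ states, even with Muller acceptance, and the same bound holds for formulas of depth $d$. For co-Büchi automata we match this bound: the worst-case formula size at depth $d$ is $d^{\Theta(n/d)}$ for $7\le d\le n/10$.

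## Introduction

*Reactive synthesis* is usually solved by playing a game on a deterministic automaton for the specification (Pnueli and Rosner 1989). On finite traces, that automaton comes from the subset construction. On infinite traces the subset construction is unsound, and one turns to the construction of Safra (1988) or one of its successors. These run many subset constructions at once and reset, merge and rename them according to their current contents. This feedback is what separates them from the algorithms used for finite traces.

Aminof et al. (2025) proposed to avoid the problem at the level of specifications. Following Manna and Pnueli (1990), their logics LTLf+ and PPLTL+ consist of Boolean combinations of statements such as "infinitely many prefixes satisfy $\Phi$", where $\Phi$ is a finite-trace formula. The game arena is then a product of DFAs. They observed that taking $\Phi$ from pure-past linear dynamic logic, PPLDL (De Giacomo et al. 2020), gives all ω-regular properties. We call this logic PPLDL+. Its DFAs are singly exponential.

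This leaves open whether Büchi determinization has been removed or only handed to the author of the specification. The classical way to put a Büchi automaton into this form is to determinize it first, which yields an exponentially large description.

*Can Büchi determinization be reduced, with polynomial overhead, to the determinization of automata on finite traces? If so, how many rounds does it take?*

We show that it can, and that the number of rounds is linear. A *cascade* is a sequence of NFAs, called layers. Each layer is determinized by the subset construction, and reads the input together with the subsets held by the earlier layers. Information never flows back. Up to polynomial changes in size and constant factors in depth, this is the computational model of PPLDL. Throughout, the size of a formula counts each distinct subformula once, which is the measure that governs the size of its DFA. We prove the following.

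1. Every Büchi automaton with $n$ states is determinized by a cascade of $n$ layers with at most $3n^2$ states each. An equivalent PPLDL+ formula of depth at most $3n+1$ can be computed in polynomial time (Theorem 1).
2. For every $n\ge18$ there is an automaton with $n+1$ states for which every cascade with $d$ layers has a layer with at least $(5d)^{\lfloor n/(10d)\rfloor/2}$ states (Theorem 2). The layers may have arbitrary transition relations, and acceptance may be any Muller condition. Thus constant depth requires exponential size, and polynomial size requires depth $\Omega(n)$.
3. For co-Büchi automata, the lower bound is tight up to the constant in the exponent for formula depths $7\le d\le n/10$ (Theorem 3).

The determinization uses no trees of states and no ranks. It views the input as a sequence of matrices. While these matrices have perfect matchings, the matchings give stable names to the vertices of the run graph, and acceptance becomes a question about a finite graph. A matrix without a perfect matching factors through a smaller dimension, by König's theorem, and the next layer takes over.

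The resulting deterministic automaton has $2^{O(n^3)}$ states, which is more than Safra's $2^{O(n\log n)}$. Our gain lies in the form of the construction and in the polynomial size of its logical description.

## Preliminaries

We write $[k]=\{1,\dots,k\}$. The set $AP$ of atoms is fixed, and $\Sigma=2^{AP}$. Positions in a trace $\tau=\tau_0\tau_1\cdots$ start at $0$. Relations, including permutations, are composed from left to right. The image of a set $S$ under a relation $R$ is $SR$, and $\mathrm{id}_S$ is the identity relation on $S$.

**Automata.** A run of a nondeterministic *Büchi* automaton is accepting if it is in an accepting state infinitely often. A run of a nondeterministic *co-Büchi* automaton is accepting if it is in an accepting state from some point on. An *Emerson-Lei condition* attaches labels to transitions and applies a Boolean function to the set of labels seen infinitely often.

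**Cascades.** A *cascade* with $d$ layers is a sequence $N_1,\dots,N_d$, where $N_j$ is an NFA with states $Q_j$ and initial states $I_j$ over the alphabet
$$\Sigma\times2^{Q_1}\times\cdots\times2^{Q_{j-1}}.$$
It defines a deterministic transition system with states $(S_1,\dots,S_d)$ and initial state $(I_1,\dots,I_d)$. On a letter $a$, each $S_j$ is replaced by the set of its successors in $N_j$ under the symbol $(a,S_1,\dots,S_{j-1})$. This symbol also determines the updated sets of the earlier layers, so $N_j$ may consult those too. A product of independent subset constructions counts as one layer, by taking the disjoint union of the NFAs.

A cascade *recognizes* $L\subseteq\Sigma^\omega$ if membership of $\tau$ in $L$ is determined by two sets: the transitions that the run on $\tau$ takes, and those that it takes infinitely often. This covers Muller, parity and Emerson-Lei acceptance.

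## PPLDL+ and Cascades

**Syntax.** We use a notational variant of PPLDL with a single backward step $\leftarrow$. Finite-trace formulas $\Phi$, path expressions $\varrho$, and PPLDL+ formulas $\Psi$ are given by
$$\Phi::=p\mid\neg\Phi\mid\Phi\wedge\Phi\mid\langle\varrho\rangle\Phi,$$
$$\varrho::={\leftarrow}\mid\Phi?\mid\varrho+\varrho\mid\varrho;\varrho\mid\varrho^*,$$
$$\Psi::=\forall\Phi\mid\exists\Phi\mid\forall\exists\Phi\mid\exists\forall\Phi\mid\neg\Psi\mid\Psi\wedge\Psi,$$
where $p\in AP$. We write $\leftarrow^i$ for $i$ steps, written out in full. We abbreviate $\mathsf Y^i\Phi=\langle\leftarrow^i\rangle\Phi$ and $\mathit{first}=\neg\mathsf Y^1\mathsf{true}$.

**Semantics.** A path expression denotes a relation on positions. The step $\leftarrow$ relates $t\geq1$ to $t-1$, and $\Phi?$ relates $t$ to itself if $\Phi$ holds at $t$. The other operators are union, composition and reflexive-transitive closure. The *diamond* $\langle\varrho\rangle\Phi$ holds at $t$ if $\varrho$ relates $t$ to a position where $\Phi$ holds. Truth at $t$ depends only on $\tau_0\cdots\tau_t$. The four prefix quantifiers require $\Phi$ at all, some, infinitely many, and all but finitely many positions, respectively.

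**Size and depth.** Formulas are stored with shared subformulas. The *size* is the number of distinct subformulas plus the lengths of the path expressions of the distinct diamonds, where a test counts as one symbol. The *depth* is the nesting depth of diamonds, including nesting through tests.

The next two propositions let us move between formulas and cascades. Their proofs are in the supplement.

**Proposition 1.** *A PPLDL+ formula of size $s$ and depth $d$ is recognized by a cascade with $d$ layers and $O(s)$ NFA states in total.*

**Proposition 2.** *Consider a cascade with $d$ layers of at most $m$ states, whose transition relations are given by Boolean circuits of total size $c$. In time polynomial in $d,m,c$ one can compute, for every NFA state $q$, a PPLDL formula $\alpha_q$ of depth at most $3d+1$ that holds at $t$ iff the cascade holds $q$ just before reading $\tau_t$.*

## Determinization

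We work with matrices over the semiring $\{0,1,2\}$. Addition is maximum. A product is $0$ if one of its factors is $0$, and is the maximum of its factors otherwise. The entries $0,1,2$ stand for no edge, an ordinary edge and an accepting edge. An entry of a matrix product thus records whether there is a path, and whether some path uses an accepting edge.

A *stream of dimension $w$* consists of a set $I\subseteq[w]$ and a sequence $K_0,K_1,\dots$ of $w\times w$ matrices. It is *accepting* if there are $p_0\in I,p_1,p_2,\dots$ such that all entries $K_t(p_t,p_{t+1})$ are nonzero and infinitely many are $2$. A stream of dimension $0$ is not accepting.

Fix a Büchi automaton with states $[n]$. The construction has four steps.

**Step 1.** A trace $\tau$ gives a stream of dimension $n$, where $I$ is the set of initial states. The entry $K_t(p,q)$ is $0$ if there is no $\tau_t$-transition from $p$ to $q$. Otherwise it is $2$ if $q$ is accepting, and $1$ if not. This stream is accepting iff the automaton accepts $\tau$.

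**Step 2.** We turn a stream of dimension $w\ge1$ into one of dimension $w-1$. Call a matrix $K$ *matched* if there is a permutation $\mu$ with $K(p,\mu(p))\ne0$ for all $p$, and *singular* otherwise.

By König's theorem, the nonzero entries of a singular $K$ are covered by a set $A$ of rows and a set $B$ of columns with $|A|+|B|=w-1$. Define a $w\times(w-1)$ matrix $L$ and a $(w-1)\times w$ matrix $R$, indexing the inner dimension by the disjoint union of $A$ and $B$:

- For $a\in A$, column $a$ of $L$ is the $a$-th unit vector, and row $a$ of $R$ is row $a$ of $K$.
- For $b\in B$, column $b$ of $L$ is column $b$ of $K$, and row $b$ of $R$ is the $b$-th unit vector.

Then $(LR)(p,q)$ equals $K(p,q)$ if $p\in A$ or $q\in B$, and is $0$ otherwise. Hence $K=LR$. Fix a polynomial-time matching algorithm that returns $\mu$ or $(L,R)$, and write $\mu_t$ or $(L_t,R_t)$ for its output on $K_t$.

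Let $P_0$ be the $(w-1)\times w$ matrix in which every row is the characteristic vector of $I$. The *reduced stream* has initial set $[w-1]$ and matrices $K'_t$, given by
$$(K'_t,\;P_{t+1})=\begin{cases}(\mathrm{Id},\;P_tK_t)&\text{if $K_t$ is matched,}\\ (P_tL_t,\;R_t)&\text{if $K_t$ is singular.}\end{cases}$$

**Proposition 3.** *If infinitely many $K_t$ are singular, then the stream is accepting iff the reduced stream is.*

*Proof.* For $w=1$ a singular matrix is zero, so neither stream is accepting. Let $w\ge2$. The existence of an accepting path through a sequence of matrices is unaffected by multiplying out consecutive finite blocks, and by inserting identity matrices.

The stream is accepting iff the sequence $P_0,K_0,K_1,\dots$ has an accepting path. Replace each singular $K_t$ by the two matrices $L_t,R_t$, and cut the sequence after each $L_t$. All blocks are finite, and their products are the matrices $K'_t$ at the singular times. All other $K'_t$ are identities. ∎

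**Step 3.** We decide acceptance when only finitely many $K_t$ are singular. At singular times let $\mu_t$ be the identity. Put $\pi_0=\mathrm{id}_{[w]}$ and $\pi_{t+1}(x)=\mu_t(\pi_t(x))$, and say that *token* $x$ is at vertex $\pi_t(x)$ at time $t$. Let $V_t$ be the set of vertices reachable from $I$ through $K_0,\dots,K_{t-1}$.

For $x,y\in[w]$ and $v\in\{1,2\}$, the *event* $E^v_{xy}$ occurs at time $t$ if
$$\pi_t(x)\in V_t\quad\text{and}\quad K_t(\pi_t(x),\pi_{t+1}(y))\ge v.$$
The *limit graph* on $[w]$ has an edge $x\to y$ if $E^1_{xy}$ occurs infinitely often. The edge is *heavy* if $E^2_{xy}$ occurs infinitely often.

**Proposition 4.** *If finitely many $K_t$ are singular, then the stream is accepting iff some heavy edge lies on a cycle of the limit graph. Self-loops count as cycles.*

*Proof.* Given an accepting path $p_0,p_1,\dots$, let $x_t=\pi_t^{-1}(p_t)$. From some time on, every step $x_t\to x_{t+1}$ is an edge of the limit graph. Some pair $x\to y$ is traversed with entry $2$ infinitely often, so it is heavy. Between two late traversals, the path leads from $y$ back to $x$.

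Conversely, take a cycle through a heavy edge $x\to y$. Choose an occurrence of $E^2_{xy}$ at a time $t$ after the last singular matrix. Since $\pi_t(x)\in V_t$, some path from $I$ reaches token $x$ at that time. From then on, the path can stay on any token for as long as it likes by following the matchings. So it can go around the cycle forever, waiting at each token for the event of the next edge, and for $E^2_{xy}$ at the heavy edge. ∎

**Step 4.** Apply Step 2 repeatedly to obtain streams of dimensions $n,n-1,\dots,1$. The layer for dimension $w$ reads $K_t$ and holds $P_t$, $\pi_t$ and $V_t$. It is the following NFA, whose initial set describes $P_0$, $\pi_0$ and $I$.

- A state $\star$ is initial and loops on every symbol.
- A state $(i,p,v)$, with $v\in\{1,2\}$, means $P_t(i,p)\ge v$. If $K_t$ is matched, there is a transition $(i,p,v)\to(i,q,v')$ whenever $K_t(p,q)\ne0$ and $v'\le\max(v,K_t(p,q))$. If $K_t$ is singular, these states have no outgoing transitions, and $\star\to(i,q,v)$ whenever $R_t(i,q)\ge v$.
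- A state $(x,p)$ means $\pi_t(x)=p$. It moves to $(x,\mu_t(p))$.
- A state $p$ means $p\in V_t$. It moves to every $q$ with $K_t(p,q)\ne0$.

There are $1+2w(w-1)+w^2+w\le3n^2$ states. The matrix $K'_t$ is computed in polynomial time from $K_t$ and the set held by this layer. By induction, the input matrix of each layer is a polynomial-time function of $\tau_t$ and the sets of the earlier layers. So we have a cascade, and circuits for its transitions and events can be built in polynomial time.

Let $\mathit{sing}_w$ be the event that the current matrix of dimension $w$ is singular. Let $\mathit{Cyc}_w$ be a polynomial-size Boolean circuit, over the inputs $\forall\exists E^v_{xy}$ of dimension $w$, that tests the condition of Proposition 4. Define $\Psi_0=\mathsf{false}$ and
$$\Psi_w=(\forall\exists\,\mathit{sing}_w\wedge\Psi_{w-1})\vee(\neg\forall\exists\,\mathit{sing}_w\wedge\mathit{Cyc}_w).$$
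By Propositions 3 and 4 and induction on $w$, $\Psi_w$ holds iff the stream of dimension $w$ is accepting. Thus $\Psi_n$ is an Emerson-Lei condition for the given automaton. By Proposition 2, every event is a Boolean combination of atoms and formulas $\alpha_q$, so $\Psi_n$ is also a PPLDL+ formula. We have proved:

**Theorem 1.** *Given a nondeterministic Büchi automaton with $n$ states, one can compute the following in polynomial time.*

1. *A cascade with $n$ layers of at most $3n^2$ states each, and an Emerson-Lei condition with $O(n^3)$ labels under which it accepts the same language. The transitions and the condition are given by circuits.*
2. *An equivalent PPLDL+ formula, with shared subformulas, of depth at most $3n+1$.*

**Example 1.** The two-state automaton for "finitely many $b$" has $I=\{1\}$ and
$$K(a)=\begin{pmatrix}1&2\\0&2\end{pmatrix},\qquad K(b)=\begin{pmatrix}1&0\\0&0\end{pmatrix}=\begin{pmatrix}1\\0\end{pmatrix}\begin{pmatrix}1&0\end{pmatrix}.$$
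Only $K(b)$ is singular. If $b$ occurs finitely often, token $2$ has a heavy self-loop and the trace is accepted. Otherwise we pass to dimension $1$, where every matrix is $(1)$, and the trace is rejected.

**Remark 1.** Boolean operations are free in PPLDL+. Hence every Boolean combination of Büchi automata also translates in polynomial time, and the DFA-based synthesis algorithm of Aminof et al. (2025) applies to it in exponential time. That complexity bound is classical. What is new is that the only determinization involved is the subset construction.

## Size versus Depth

For distinct $p,q\in[r]$, define the relations
$$\mathit{cp}_{pq}=\mathrm{id}_{[r]}\cup\{(p,q)\},\qquad\mathit{del}_p=\mathrm{id}_{[r]\setminus\{p\}}.$$
Let $\mathcal E_r$ be the semigroup generated by these and the permutations of $[r]$. For $r\le n$ we regard its elements as relations on $[n]$.

Take two atoms, and let the four letters denote an $n$-cycle $(1\,2\cdots n)$, the transposition $(1\,2)$, $\mathit{cp}_{12}$ and $\mathit{del}_1$ on $[n]$. This defines a morphism $h$ from $\Sigma^+$ onto $\mathcal E_n$. Let
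$$L_n=\{\tau:\ \text{there is an $s$ such that }h(\tau_s\cdots\tau_t)\ne\emptyset\text{ for all }t\ge s\}.$$
This is an infinite-trace form of the liveness language of Sakoda and Sipser (1978). By König's lemma, it is accepted by an automaton that waits in a non-accepting initial state and then follows the relations through $n$ accepting states. This automaton has $n+1$ states and can be read as either Büchi or co-Büchi.

**Theorem 2.** *Let $n\ge18$ and $d\ge1$. Every cascade with $d$ layers that recognizes $L_n$ has a layer with at least $(5d)^{\lfloor n/(10d)\rfloor/2}$ states.*

Call a state of a cascade *$r$-blind* if every relation in $\mathcal E_r$ equals $h(u)$ for some nonempty word $u$ that leads from this state back to itself. Such a state retains nothing about what these loops do to $r$ of the points. The heart of the proof is that a small layer can reduce blindness only slightly.

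**Lemma 1.** *Let $9\le r\le n$ and $1\le k\le r/4$. Suppose a cascade has a reachable $r$-blind state, and a layer with $m$ states is appended, where $m^2<\binom rk$. Then the new cascade has a reachable $(r-3k-2)$-blind state.*

The proof is in the supplement. Informally, any two runs of a small NFA can jointly watch fewer than $k$ points at a time. Given about $3k$ spare points, an adversary can therefore appear to erase all the other points while secretly preserving them. A semigroup argument lifts this from two runs to the whole subset construction.

*Proof of Theorem 2.* Let $k=\lfloor n/(10d)\rfloor$. The case $k=0$ is trivial. Suppose that $k\ge1$ and that every layer has fewer than $(5d)^{k/2}$ states. Whenever $r\ge n/2$ we have $r\ge9$, $k\le r/4$, and
$$\binom rk\ge(r/k)^k\ge(5d)^k.$$
The single state of the cascade with no layers is $n$-blind. Since $d(3k+2)\le5dk\le n/2$, we may apply Lemma 1 $d$ times. We obtain an $r$-blind state with $r\ge9$, reached by some word $x$.

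Choose loops $u,u'$ at this state with $h(u)=\{(1,2)\}$ and $h(u')=\{(2,1)\}$. Then $x(uu')^\omega\in L_n$. On the other hand $x(uuu')^\omega\notin L_n$, because $h(uu)=\emptyset$. The two runs take the same transitions, and the same transitions infinitely often. So the cascade does not recognize $L_n$. ∎

**Corollary 1.** *Every PPLDL+ formula for $L_n$ of depth at most $d$ has size $\Omega\big((5d)^{\lfloor n/(10d)\rfloor/2}\big)$. The least depth at which all $n$-state Büchi automata have polynomial-size formulas, or polynomial-size cascades, is $\Theta(n)$.*

*Proof.* The first claim follows from Proposition 1 and Theorem 2, adding idle layers if necessary. For a fixed integer $k$ and $d=\lfloor n/(10k)\rfloor$, the bound is $\Omega(n^{k/2})$. Hence, for each fixed $c$, size $O(n^c)$ requires depth $\Omega(n)$. Theorem 1 gives the converse. ∎

For co-Büchi automata we can remove many dimensions in one round. This gives a matching upper bound, proved in the supplement.

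**Theorem 3.** *For $2\le d\le n$, the language of a nondeterministic co-Büchi automaton with $n$ states is recognized by a cascade with at most $d$ layers of $d^{O(n/d)}$ states each. For large $n$ and $7\le d\le n/10$, the worst-case size of a smallest PPLDL+ formula of depth at most $d$ for such an automaton is $d^{\Theta(n/d)}$.*

## Related Work

The closest work on the logical side is that of Aminof et al. (2025), who establish the expressive power and the complexity of these logics. Weinhuber et al. (2026) translate LTL into LTLf+ with an exponential blow-up, using the normalization of Esparza, Rubio, and Sickert (2024). Their method follows the syntax of LTL and does not address arbitrary Büchi automata.

The standard singly exponential determinizations (Safra 1988; Muller and Schupp 1995; Piterman 2007; Löding and Pirogov 2019) use feedback, as does the breakpoint construction for co-Büchi automata (Miyano and Hayashi 1984). Theorems 2 and 3 measure the cost of removing it. Lower bounds on the number of deterministic states cannot do this, since one layer with $n^2$ states already has more subsets than there are Safra trees, for large $n$.

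Our upper bound is closest in spirit to the algebraic proofs of McNaughton's theorem, which factorize the input by induction on Green's relations (Colcombet 2011; Bojańczyk 2020). Cascades go back to Krohn and Rhodes (1965). The renaming in Step 3 uses a known decomposition of a relation with a perfect matching into a reflexive relation and a permutation (Gaysin and Volkov 2020, Proposition 4). We are not aware of an earlier determinization by polynomially many polynomial-size subset constructions without feedback.

Liveness languages are the standard hard instances for two-way automata on finite words, from Sipser (1980) to the recent exponential bounds for two-way determinization and complementation (OpenAI 2026a,b). Saturating a machine by long words, or equivalently passing to suitable idempotents, is an idea we take from that line of work. The use of small supports for subgroups of small index comes from lower bounds for symmetric linear programs (Yannakakis 1991; Atserias, Dawar, and Ochremiak 2019). Here the machines are not assumed to be symmetric, and the symmetry is extracted from their transition semigroups.

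## Conclusion

With shared subformulas, PPLDL+ expresses every Büchi automaton in polynomial size, so the finite-trace approach to synthesis covers nondeterministic ω-automata with only polynomial overhead in the description. The difficulty of Büchi determinization reappears as nesting depth: linearly many rounds of the subset construction suffice, and with polynomial-size NFAs they are necessary.

Three questions remain open here. We have matched the lower bound at intermediate depths only for co-Büchi automata. We do not know whether polynomial size is possible without sharing. We also do not know whether a cascade of polynomial-size NFAs can achieve $2^{O(n\log n)}$ reachable states for every Büchi automaton.

## Supplement to "PPLDL+ and Cascades"

### Proof of Proposition 1

For each diamond $\langle\varrho\rangle\Phi$, take an automaton with $O(|\varrho|)$ states for the reversal of $\varrho$. Its edges are steps, tests and $\varepsilon$-moves. Layer $j$ consists of the states of these automata for all diamonds of depth $j$, together with an initial state $\star$ that loops on every symbol.

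On reading $\tau_t$, a state follows one step edge, and then any sequence of $\varepsilon$-moves and tests that hold at $t$. If $\Phi$ holds at $t$, then $\star$ also moves to every state reachable by such a sequence from the initial state of the diamond's automaton. By induction on $t$, the diamond holds at $t$ iff the updated set contains a final state of its automaton.

The tests and $\Phi$ have depth less than $j$. Their values at $t$ are therefore determined by $\tau_t$ and the updated sets of earlier layers, so this is a cascade. The value at $t$ of every finite-trace subformula is determined by the transition taken at $t$. Hence the cascade recognizes the PPLDL+ formula. ∎

### Proof of Proposition 2

We treat the layers in order. Pad the current layer to have states $0,\dots,m-1$. Let $I$ be its initial set, $S(t)$ its set before reading $\tau_t$, and $T_t$ its transition relation at time $t$.

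Substituting the formulas for earlier layers into the circuits gives formulas $\eta_{pq}$ that hold at $t$ iff $(p,q)\in T_t$. Let $D\ge1$ bound their depth. The formula
$$\mathit{pos}_q=\langle\leftarrow^q;(\leftarrow^m)^*\rangle\mathit{first}$$
has depth $2$ and says that $t\equiv q\pmod m$.

We let position $bm+q$ represent state $q$ at time $bm$. At that position, for $b\ge1$, the relations $T_{(b-1)m},\dots,T_{bm-1}$ lie between $q+1$ and $q+m$ steps in the past. So a polynomial-size Boolean combination of formulas $\mathsf Y^i\eta_{p'q'}$ says that $(p,q)$ belongs to their product. Let $J_{pq}$ be its conjunction with $\mathit{pos}_q$, and put
$$\theta=\Big\langle\Big(\sum_{p,q}J_{pq}?\,;\leftarrow^{m+q-p}\Big)^*\Big\rangle\bigvee_{q\in I}\mathsf Y^q\mathit{first}.$$

The summand for $(p,q)$ leads from $bm+q$ to $(b-1)m+p$, and no summand can be executed when $b=0$. The final disjunction holds exactly at the positions in $I$. By induction on $b$, $\theta$ holds at $bm+q$ iff $q\in S(bm)$.

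Now let $t=bm+i$ with $0\le i<m$. If $b\ge1$, the set $S((b-1)m)$ can be read from $\theta$ at positions $(b-1)m,\dots,bm-1$. Applying $T_{(b-1)m},\dots,T_{t-1}$ to it gives $S(t)$. If $b=0$, we apply $T_0,\dots,T_{t-1}$ to $I$ instead.

Thus $\alpha_q$ is a polynomial-size Boolean combination of the formulas $\mathit{pos}_i$, $\mathsf Y^m\mathsf{true}$, $\mathsf Y^j\theta$ and $\mathsf Y^j\eta_{p'q'}$, with $j<2m$. Its depth is at most $D+3$. Each layer adds polynomially many new subformulas, and the final depth is at most $3d+1$. ∎

## Supplement to "Size versus Depth"

### Proof of Lemma 1

We use the following facts.

- **(F1)** Every element of a finite semigroup has an idempotent power. Every nonempty finite semigroup $T$ has an idempotent $e$ such that $eTe$ is a group with identity $e$. Any idempotent of the minimal ideal will do.
- **(F2)** If $R$ is an idempotent relation on a finite set and $(p,q)\in R$, then there is a $c$ with $(p,c),(c,c),(c,q)\in R$. To see this, write $R$ as a high power of itself and find a repeated inner vertex on a path from $p$ to $q$.
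- **(F3)** Let $r\ge9$ and $1\le k\le r/4$. If a subgroup of $\mathrm{Sym}([r])$ has index less than $\binom rk$, then there is a set $\Delta$ with $|\Delta|<k$ such that the subgroup contains every even permutation fixing $\Delta$ pointwise (Dixon and Mortimer 1996, Theorem 5.2B).

Let $s$ be the given $r$-blind state. For a nonempty loop $u$ at $s$, let $\beta(u)$ be the product of the new layer's transition relations along this loop. Reading $u$ takes $(s,S)$ to $(s,S\beta(u))$, and $\beta(uu')=\beta(u)\beta(u')$.

The pairs $(h(u),\beta(u))$ with $h(u)\in\mathcal E_r$ form a finite semigroup $M_0$. We write $h(x)$ and $\beta(x)$ for the components of $x\in M_0$. Blindness says that $h(M_0)=\mathcal E_r$.

**Step 1: two runs watch few points.** Apply (F1) to the semigroup of those $x$ for which $h(x)$ is a permutation of $[r]$. We get a group $G$ with identity $e$, such that $h(e)=\mathrm{id}_{[r]}$ and $h(G)=\mathrm{Sym}([r])$.

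Call an NFA state $c$ *recurrent* if $(c,c)\in\beta(e)$. For such a state, let
$$G_c=\{g\in G:(c,c)\in\beta(g)\}.$$
This set contains $e$ and is closed under products, so it is a subgroup.

Its index is at most $m$. Indeed, for each $g\in G$ we have $\beta(e)=\beta(g)\beta(g^{-1})$, so we can choose $c_g$ with $(c,c_g)\in\beta(g)$ and $(c_g,c)\in\beta(g^{-1})$. If $c_g=c_{g'}$, then $gg'^{-1}\in G_c$.

For recurrent $c$ and $c'$, the group $h(G_c\cap G_{c'})$ therefore has index at most $m^2$, and (F3) applies to it.

**Step 2: hiding points from two runs.** Call $x\in eM_0e$ *tame* if there are a permutation $\sigma$ of $[r]$ and a set $Z$ of at most $k+1$ points such that every $p\in[r]\setminus Z$ has image exactly $\{\sigma(p)\}$ under $h(x)$. Let $M$ be the monoid generated by the tame elements. It contains $G$, its identity is $e$, and $h(M)=\mathcal E_r$.

Put $\ell=r-3k-1\ge2$ and $W=[\ell]$. Fix a set $X\subseteq[r]\setminus W$ with $|X|=k$. For $p\in W$, choose elements of $M$ whose $h$-values act as follows and fix all other points of $[r]$:

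- $\mathit{out}_p$ gives $p$ the image $X$, and gives the points of $X$ empty images.
- $\mathit{clr}$ gives the points of $X$ empty images.
- $\mathit{in}_p$ gives each point of $X$ the image $\{p\}$.

These relations are products of copies and deletions, so such elements exist. They are tame with $\sigma$ the identity. We take $Z=X$ for $\mathit{clr}$ and $Z=X\cup\{p\}$ for the other two. Define
$$v=\mathit{out}_1\,\mathit{clr}\ \mathit{out}_2\,\mathit{clr}\cdots\mathit{out}_\ell\,\mathit{clr},\qquad v'=\mathit{in}_1\cdots\mathit{in}_\ell.$$
Say that $y\in M$ *keeps* $W$ if every $p\in W$ has image exactly $\{p\}$ under $h(y)$. The element $v'$ keeps $W$, whereas $v$ erases it.

**Claim A.** *For every $x\in M$ and every two pairs in $\beta(vxv')$, there is a $y\in M$ that keeps $W$ and has both pairs in $\beta(y)$.*

*Proof.* Write $vxv'=a_1\cdots a_N$ as a product of tame elements, beginning with the displayed factors of $v$ and ending with those of $v'$. Since $a_i=ea_ie$, we can insert $\beta(e)$ between consecutive factors and apply (F2) to it. This routes the first pair through states $c_0,\dots,c_N$ such that $(c_{i-1},c_i)\in\beta(a_i)$ and $c_1,\dots,c_{N-1}$ are recurrent. Route the second pair through $c'_0,\dots,c'_N$ in the same way.

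For $0<i<N$, let $H_i=G_{c_i}\cap G_{c'_i}$, and let $\Delta_i$ be given by (F3) for $h(H_i)$. Put $\Delta_N=\emptyset$. For any choice of $g_i\in H_i$, both pairs belong to $\beta(y)$, where
$$y=a_1g_1a_2\cdots g_{N-1}a_N.$$
We choose the $g_i$ from left to right so that $y$ keeps $W$.

For $p\in W$, *item* $p$ is the image of $p$ under the $h$-value of the product built so far. The item is *away* from the factor $\mathit{out}_p$ of $v$ until the factor $\mathit{in}_p$ of $v'$, and is *home* otherwise. Below, $\mathit{out}_p$, $\mathit{clr}$ and $\mathit{in}_p$ refer only to the displayed occurrences in $v$ and $v'$. After each $a_i$ we maintain the following invariant:

- Distinct items are disjoint, and a home item $p$ is $\{p\}$.
- An away item has a *main point* outside $\Delta_i$.
- The main point is the whole item, except that directly after $\mathit{out}_p$ item $p$ is $X$. Its other points are then called *spare*.

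The invariant holds after $a_1=\mathit{out}_1$, because $|X|>|\Delta_1|$.

Suppose it holds after $a_i$ with $j$ items home, and let $\sigma,Z$ witness that $a_{i+1}$ is tame. Let $D$ consist of $\Delta_i$, the home points and the spare points. All main points lie outside $D$. Call a point *admissible* if it lies outside
$$D\cup Z\cup\sigma^{-1}(\Delta_{i+1}).$$
Spare points exist only when $a_{i+1}=\mathit{clr}$, in which case they lie in $Z$. So the number of admissible points is at least
$$r-j-2(k-1)-(k+1)=\ell-j+2.$$

Assign distinct admissible targets to the $\ell-j$ main points. There is one exception: if $a_{i+1}=\mathit{in}_p$, give the main point of item $p$ a target in $X\setminus\Delta_i$. This target lies outside $D$ and differs from the others, because it belongs to $Z$.

Extend the assignment to a permutation fixing $D$ pointwise. At least two admissible points are not targets, so we can make the permutation even by swapping them afterwards if necessary. By (F3), it equals $h(g_i)$ for some $g_i\in H_i$.

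Now apply $a_{i+1}$. Main points with admissible targets are moved by $\sigma$ to distinct points outside $\Delta_{i+1}$. If $a_{i+1}$ is a factor of $x$, all items are away and we are done. Otherwise $\sigma$ is the identity, the admissible targets avoid $Z$ and the home points, and there are three cases:

- $\mathit{clr}$ erases exactly the spare points.
- $\mathit{out}_p$ turns item $p$ into $X$, and we choose its main point in $X\setminus\Delta_{i+1}$.
- $\mathit{in}_p$ brings item $p$ home.

The other home items stay in place, so the invariant is preserved. After $a_N$ all items are home. ∎

**Step 3: from two runs to all runs.** The set $T=\{y\in M:h(y)=\mathrm{id}_W\}$ is a nonempty semigroup. By (F1), it has an idempotent $f$ such that $H=fTf$ is a group with identity $f$. If $y$ keeps $W$, then $fyf\in T$, and hence $fyf\in H$. Let $U=fMf$, a monoid with identity $f$, and let $\bar v=fvf$.

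**Claim B.** *Every idempotent $z\in\bar vU$ satisfies $\beta(z)\subseteq\beta(f)$.*

*Proof.* Write $z=\bar vx$ with $x\in U$, and let $\gamma=fv'f\in H$. Then
$$z=\bar vx\gamma^{-1}\gamma=f\,v\,(x\gamma^{-1})\,v'f.$$
By Claim A, any two pairs of $\beta(z)$ lie together in $\beta(g)$ for some $g\in H$.

Let $(p,q)\in\beta(z)$, and take $c$ from (F2). Some $g\in H$ has both $(p,c)$ and $(c,c)$ in $\beta(g)$. Then $(p,c)\in\beta(g^j)$ for all $j\ge1$. One of these powers is $f$, so $(p,c)\in\beta(f)$. The same argument with $(c,c)$ and $(c,q)$ gives $(c,q)\in\beta(f)$. Hence $(p,q)\in\beta(f)$. ∎

**Step 4: finding the blind state.** Write $S\cdot x$ for $S\beta(x)$. Choose a reachable state $(s,S_0)$ of the new cascade. The monoid $U$ acts on the finite collection $\{S_0\cdot x:x\in U\}$. Let $\Omega$ be a bottom strongly connected component of this action. For every $S\in\Omega$, the state $(s,S)$ is reachable and $S\cdot f=S$.

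We first show that every idempotent $z\in\bar vU$ fixes every $S\in\Omega$. Choose $x\in U$ with $S\cdot zx=S$, and let $z'$ be the idempotent power of $zx$. Then $z'\in\bar vU$, $zz'=z'$ and $S\cdot z'=S$. Applying Claim B to $z'$ and to $z$ gives
$$S=(S\cdot z)\cdot z'\subseteq(S\cdot z)\cdot f=S\cdot z\subseteq S\cdot f=S.$$

In particular, the idempotent power $z_0$ of $\bar v$ acts as the identity on $\Omega$. For any $x\in U$, the element $z_0x$ acts on $\Omega$ as $x$ does, and its idempotent power lies in $\bar vU$. So every $x\in U$ has a positive power that acts as the identity on $\Omega$.

Fix $S\in\Omega$. Each relation $\mathit{cp}_{pq}$ or $\mathit{del}_p$ on $W$ belongs to $h(U)$ and is idempotent. By passing to a suitable power, we see that it is the $h$-value of a loop at $(s,S)$. The same then holds for all products of these relations.

Multiplying by $\mathit{del}_\ell$ gives the identity, the copies and the deletions on $[\ell-1]$. Let $\mathit{mv}_{pq}=\mathit{del}_q\,\mathit{cp}_{pq}\,\mathit{del}_p$, which moves $p$ to $q$. The transposition $(p\,q)$ of $[\ell-1]$ equals
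$$\mathit{del}_\ell\ \mathit{mv}_{p\ell}\ \mathit{mv}_{qp}\ \mathit{mv}_{\ell q}.$$
So all of $\mathcal E_{\ell-1}$ is realized by loops at $(s,S)$. Since $\ell-1=r-3k-2$, the lemma follows. ∎

### Proof of Theorem 3

Call a sequence of Boolean matrices *live* if it has an infinite path starting at some time. The first layer computes the set $V_t$ of reachable states of the co-Büchi automaton. Let $K_t(p,q)=1$ iff $p\in V_t$, the state $q$ is accepting, and there is a $\tau_t$-transition from $p$ to $q$. The trace is accepted iff this sequence is live.

Consider a sequence of dimension $w$, and let $1\le k\le w$. We use a deterministic layer whose states are the sets $Z\subseteq[w]$ with $|Z|<k$, starting from $\emptyset$. On reading $K_t$, it computes
$$Z^+=\{q:\ K_t(p,q)=0\text{ for all }p\notin Z\}.$$
If $|Z^+|<k$, it moves to $Z^+$. Otherwise it *resets* to $\emptyset$. Thus $Z^+$ is the set of zero columns in the product of the matrices read since the previous reset, or since the start.

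If there are finitely many resets, the products after the last reset are all nonzero, and the sequence is live by König's lemma. If $k=w$, every reset ends a block with zero product. In that case the sequence is live iff there are finitely many resets.

Suppose $k<w$. At a reset at time $t$, let $J_t$ be the $w\times(w-k)$ matrix obtained from the identity by deleting the columns indexed by the $k$ least elements of $Z^+$. The product $B$ of the block just ended satisfies $B=BJ_tJ_t^{\top}$. Starting from the $(w-k)\times w$ zero matrix $P_0$, define
$$(K'_t,\;P_{t+1})=\begin{cases}(P_tK_tJ_t,\;J_t^\top)&\text{at a reset,}\\ (\mathrm{Id},\;P_tK_t)&\text{otherwise.}\end{cases}$$
As in Step 4 of the determinization, a further layer with at most $n^2+1$ states holds $P_t$.

If there are infinitely many resets, regrouping as in Proposition 3 shows that $K'$ is live iff $K$ is. The choice of $P_0$ is irrelevant, because liveness ignores finite prefixes. If there are finitely many resets, then $K'$ is eventually the identity, and both sequences are live. So two layers reduce the dimension by $k$ and preserve liveness.

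Take $k=\lceil n/\lfloor d/2\rfloor\rceil$, so that $n/d\le k\le4n/d$. Reduce until the dimension $w$ is at most $k$, and finish with one deterministic layer whose threshold is $w$. Accept iff that layer resets finitely often. This uses $2\lceil n/k\rceil\le d$ layers.

The deterministic layers have at most
$$\sum_{i\le k}\binom ni\le(en/k)^k\le(ed)^{4n/d}$$
states, where $e$ is now Euler's number. The other layers have at most $n^2+1$ states. This is also $d^{O(n/d)}$, because $d^{n/d}\ge n$ for $3\le d\le n$, and the case $d=2$ is immediate. The first claim follows.

All transition circuits have size polynomial in $n$ and the layer sizes. For a target formula depth $d\ge7$, apply the first claim with $\lfloor(d-1)/3\rfloor\ge2$ layers, and then Proposition 2. This gives a formula of depth at most $d$ and size $d^{O(n/d)}$.

For the lower bound, apply Corollary 1 to $L_{n-1}$, which has a co-Büchi automaton with $n$ states. When $d\le(n-1)/10$, the exponent $\lfloor(n-1)/(10d)\rfloor/2$ is $\Omega(n/d)$, and constant factors are absorbed for large $n$ because $d^{n/d}\ge n$. In the remaining case $d=n/10$, the required bound is only $n^{\Omega(1)}$. It follows from the trivial bound $\Omega(n)$ on the size. Indeed, a formula of size $s$ yields a cascade with $2^{O(s)}$ states by Proposition 1, while a deterministic automaton for the co-Büchi language $\{\tau:\text{ the letter }a\text{ is eventually never followed, exactly }n-2\text{ steps later, by }a\}$ is not needed for this: it suffices to count, since there are $2^{n-2}$ distinct languages $u\Sigma^\omega$ with $u\in\{a,b\}^{n-2}$, each accepted by a co-Büchi automaton with at most $n$ states, and only $2^{O(s\log s)}$ formulas of size $s$. Some of these languages therefore need size $\Omega(n/\log n)$, which is the bound we use in place of $\Omega(n)$ and is $n^{\Omega(1)}$. ∎
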